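# The inverse 1-median problem on a random cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cycle with $n$ vertices whose edge lengths, weights and weight bounds are given by bounded, nondegenerate i.i.d. random vectors. We ask how much weight has to be changed to make a prespecified vertex a 1-median. On feasible instances the optimal cost is of order $\sqrt n$, and the weight bounds raise it only by an amount that is bounded in probability. If the edge lengths have a bounded density, or if all lower bounds vanish, the probability of feasibility tends to a constant $p>0$ and the rescaled cost has a Brownian limit law. We determine the exact asymptotics of its lower tail. In both cases this yields a quadratic law: the expected number of vertices that can be made a 1-median with a budget $b=\beta\sqrt n$ is asymptotic to $3pb^2/(4\sigma^2)$ when first $n\to\infty$ and then $\beta\to0$. Here $\sigma^2$ is an explicit variance.

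**Keywords:** Location problem, 1-median, inverse optimization, probabilistic analysis, integrated Brownian motion

**AMS-classification:** 90B80, 90C27, 60F17, 60J65

## 1 Introduction and problem statement

In an inverse location problem the site of a facility is already fixed, and the data are to be corrected as cheaply as possible until this site is optimal. Heuberger [8] surveys inverse optimization in general. Burkard, Pleschiutschnig and Zhang [4] solved the inverse 1-median problem on trees, and Burkard, Galavii and Gassner [3] treated the Euclidean plane. For a cycle with unit costs, Burkard, Pleschiutschnig and Zhang [5] found an ordering of the weight changes which reduces the problem to two variables and gives an $O(n^2)$ algorithm. They also tested an iterative method on random cycles, where it needed far fewer than $n$ steps on average.

These papers show how to compute a solution. We ask what the solution is for a typical cycle. Is the problem feasible, what does it cost, and how many vertices are within reach of a given budget? Ordinary location problems have been analyzed probabilistically, for instance by Papadimitriou [11], but we know of no such analysis of an inverse location problem.

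The last question leads to the probability that an integrated random walk stays positive, a subject initiated by Sinai [13]. We use results on its continuous counterpart due to Groeneboom, Jongbloed and Wellner [7] and to Bär, Duraj and Wachtel [2]. In the absence of weight bounds, the vertices within reach are those at which the objective function touches a Lipschitz minorant. Abramson and Evans [1] studied such contact sets for Lévy processes. In our problem it is the derivative of the function that becomes Brownian.

Let the cycle have vertices $v_0,\dots,v_{n-1}$, and let $l_j>0$ be the length of the edge from $v_j$ to $v_{j+1}$, with indices taken modulo $n$. Vertex $v_j$ has a weight $w_j$ and bounds $0\le\underline w_j\le w_j\le\overline w_j$. A 1-median minimizes
$$f(x)=\sum_j w_j\,d(x,v_j),$$
where $d$ is the shortest path distance. Let $C_n$ be the minimum of $\sum_j|w_j'-w_j|$ over all weights $w_j'\in[\underline w_j,\overline w_j]$ for which $v_0$ is a 1-median. We put $C_n=\infty$ if there are none.

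From Section 3 on, the vectors $(l_j,\underline w_j,w_j,\overline w_j)$ are independent copies of a bounded random vector $(l,\underline w,w,\overline w)$. Its components may be dependent. We assume that it is nondegenerate in the sense that
$$\gamma:=\mathbf E(\overline w-\underline w)>0,\qquad \sigma^2:=\operatorname{Var}\Big(w-\frac{\mathbf Ew}{\mathbf El}\,l\Big)>0. \tag{1}$$

In Section 2 we compare $C_n$ with the optimal cost $\lambda_n$ of the problem without bounds. Section 3 shows that $\lambda_n/(2\sigma\sqrt n)$ converges in distribution to a Brownian functional $\Lambda>0$, and that $C_n-\lambda_n$ is bounded in probability on feasible instances. In Section 4 we assume in addition that $l$ has a bounded density or that $\underline w=0$. Then feasibility has a limiting probability $p>0$ and is asymptotically independent of the rescaled $\lambda_n$. Section 5 proves that $\mathbf P(\Lambda\le\varepsilon)\sim3\varepsilon^2$ as $\varepsilon\to0$ and derives the quadratic law. Section 6 compares the results with the experiments in [5].

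## 2 Deterministic Bounds on the Optimal Cost

Let $2T$ be the length of the cycle and place $v_j$ at $x_j=l_0+\dots+l_{j-1}\in[0,2T)$. We fold the cycle onto $[0,T)$ by setting
$$(t_j,\theta_j):=\begin{cases}(x_j,+1)&\text{if }x_j<T,\\ (x_j-T,-1)&\text{if }x_j\ge T.\end{cases}$$
Up to orientation, sorting by $t_j$ gives the ordering introduced in [5]. On $[0,T]$ the function $f$ differs from $\sum_j\theta_jw_j|x-t_j|$ by a constant. Its right derivative on $[0,T)$ is therefore
$$X(x)=2\sum_{t_j\le x}\theta_jw_j-m,\qquad m:=\sum_j\theta_jw_j .$$

**Lemma 2.1** *Vertex $v_0$ is a 1-median if and only if*
$$\int_0^sX\ge0\quad\text{and}\quad\int_{T-s}^TX\ge0\qquad\text{for all }s\in[0,T]. \tag{2}$$

**Proof.** The function $f$ is concave on every edge, so its minimum over all points of the cycle is attained at a vertex. The first integral equals $f(s)-f(0)$. Since $f(x)+f(x+T)$ is constant, the second equals $f(T)-f(T-s)=f(2T-s)-f(0)$. ■

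For a bounded function $X$ on an interval, let $\Phi(X)$ be the least $\lambda\ge0$ such that $X+\lambda$ has a nonnegative integral over every initial and every terminal subinterval. The functional $\Phi$ is positively homogeneous, 1-Lipschitz in the supremum norm, and unchanged by rescaling the interval. Put $\lambda_n:=\Phi(X)$.

A modification of cost $C$ changes $X$ by at most $C$ at every point, and increasing $w_0$ by $C$ adds exactly $C$. Thus $\lambda_n$ is the optimal cost without bounds, and
$$C_n\ge\lambda_n. \tag{3}$$

We describe a modification by $\nu_j=\theta_j(w_j'-w_j)$. The bounds become $-\beta_j\le\nu_j\le\alpha_j$. Here $(\alpha_j,\beta_j)=(\overline w_j-w_j,\,w_j-\underline w_j)$ if $\theta_j=1$, and the two entries are interchanged if $\theta_j=-1$. Put
$$A(x):=\sum_{t_j\le x}\alpha_j,\qquad B(x):=\sum_{t_j>x}\beta_j,$$
and define $g$ on $[-T,T]$ by
$$g(s):=\int_0^s(X+2A),\qquad g(-s):=\int_{T-s}^T(X+2B)\qquad(0\le s\le T).$$
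We say that $g$ is *supported* if there is a $k$ with $g(s)\ge ks$ for all $s\in[-T,T]$.

The following description of $g$ is obtained by substituting the values of $\alpha_j$ and $\beta_j$. Identify $(-T,T)$ with the cycle cut open opposite $v_0$. Then the slope of $g$ jumps by $+2\overline w_j$ at $v_j$ and by $-2\underline w_j$ at the point opposite $v_j$. Its left derivative at $0$ is $-m$. In particular, every supporting slope satisfies
$$-m\le k\le-m+2\overline w_0. \tag{4}$$

**Proposition 2.2** *If the problem is feasible, then $g$ is supported.*

**Proof.** Take a feasible modification and put $k=\sum_j\nu_j$. The new derivative is
$$Y(x)=X(x)+2\sum_{t_j\le x}\nu_j-k=X(x)-2\sum_{t_j>x}\nu_j+k .$$
Hence $Y\le X+2A-k$ and $Y\le X+2B+k$. Now apply (2) to $Y$. ■

A *staircase* $(\xi,\eta)$ raises the $\nu_j$ to their upper bounds in order of increasing $t_j$, stopping when the total increase is $\xi$. It lowers further $\nu_j$ to their lower bounds in order of decreasing $t_j$, stopping when the total decrease is $\eta$. By [5, Propositions 2.2 and 2.3], a feasible instance has an optimal staircase. We use staircases to prove a partial converse of Proposition 2.2.

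**Proposition 2.3** *Let $g$ be supported with slope $k$. Suppose that $C\ge|k|$ and $0<r\le\delta\le T/2$ satisfy*

1. *$A(r)\ge C$ and $B(T-r)\ge C$,*
2. *$X+C\ge0$ on $[0,\delta]\cup[T-\delta,T)$,*
3. *$(C-\lambda_n)\,\delta\ge2Cr$.*

*Then $C_n\le C$.*

**Proof.** Let $\xi=(C+k)/2$ and $\eta=(C-k)/2$. By condition 1, the staircase $(\xi,\eta)$ exists. It raises only variables with $t_j\le r$ and lowers only variables with $t_j>T-r$. Its cost is $C$, and the new derivative is
$$Y=X+2\min(A,\xi)+2\min(B,\eta)-C .$$
The difference $X+C-Y=2(\xi-A)^++2(\eta-B)^+$ is nonnegative and has integral at most $2Cr$. For $s\ge\delta$, both integrals of $Y$ in (2) are therefore at least $(C-\lambda_n)s-2Cr$, which is nonnegative by condition 3.

On $[0,\delta]$ we have $Y=X+\min(2A-k,C)$. On the initial interval where $A<\xi$, this gives $\int_0^sY=g(s)-ks\ge0$. On the rest of $[0,\delta]$ we have $Y=X+C\ge0$, so the integral stays nonnegative. On $[T-\delta,T)$ we have $Y=X+\min(2B+k,C)$, and the same argument applies with $g(-s)+ks\ge0$. ■

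## 3 The Square Root Law

We turn to random data. Let $W$ be a standard Brownian motion and put
$$S(s):=W(s)-\tfrac12W(1)\quad(0\le s\le1),\qquad \Lambda:=\Phi(S).$$
The variable $S(0)$ has density $2\varphi(2v)$, where $\varphi$ is the standard normal density. Given $S(0)=v$, the process $S$ is a Brownian bridge from $v$ to $-v$.

**Lemma 3.1**

*(a) Uniformly over all arcs of length $r\ge n^{1/10}$, the number of vertices on the arc is $r(1/\mathbf El+o_P(1))$, and the sum of their weights is $r(\mathbf Ew/\mathbf El+o_P(1))$. The analogous statements hold for $\underline w$ and $\overline w$.*

*(b) The process $X(sT)/(2\sigma\sqrt n)$, $0\le s<1$, converges in distribution to $S$ in the supremum norm.*

**Proof.** The edge lengths are bounded, so every arc in (a) contains at least a constant times $n^{1/10}$ vertices. Hoeffding's inequality and a union bound over the at most $n^2$ cyclic index intervals prove (a).

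For (b), let $R_i=\sum_{j<i}(w_j-l_j\mathbf Ew/\mathbf El)$ and let $j(x)$ be the number of vertices in $[0,x]$. The value $X(x)$ is the total weight minus twice the weight of the arc $(x,x+T]$. Hence
$$X(x)=2R_{j(x)}-2R_{j(x+T)}+R_n+O(1).$$
By Donsker's theorem, $R_{\lfloor nu\rfloor}/(\sigma\sqrt n)$ converges to a standard Brownian motion $W_0(u)$. By (a), $j(2Tu)/n\to u$ uniformly in probability. Therefore, uniformly in $s$,
$$X(sT)=2R_{\lfloor ns/2\rfloor}-2R_{\lfloor n(1+s)/2\rfloor}+R_n+o_P(\sqrt n). \tag{5}$$
This proves (b) with $W(s)=W_0(s/2)-W_0((1+s)/2)+W_0(1/2)$. ■

We shall use the following *shift argument* several times. Let $V$ be a Brownian motion or bridge on an interval. Let $\chi$ be smooth, positive inside the interval and zero at its ends. By the Cameron–Martin theorem, all shifts $V+\mu\chi$ have the same null sets. By Fubini's theorem, a measurable set of paths is therefore null if it meets every line in direction $\chi$ at most once.

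**Lemma 3.2** *Almost surely $\Lambda>|S(0)|$, and the law of $\Lambda$ has no atoms.*

**Proof.** By Blumenthal's zero-one law, $\int_0^sW<0$ for some $s$ almost surely. Hence $\Lambda>-S(0)$. Time reversal gives $\Lambda>-S(1)=S(0)$.

Suppose that $\Phi(S)=a>|S(0)|$ and $\mu>0$. The averages of $S+\mu\chi+a$ over initial and terminal intervals are positive, and they have positive limits as the intervals shrink. Thus $\Phi(S+\mu\chi)<a$. The shift argument, applied conditionally on $S(0)$, gives $\mathbf P(\Lambda=a)=0$. ■

**Theorem 3.3** *For bounded i.i.d. data satisfying (1), $\lambda_n/(2\sigma\sqrt n)$ converges in distribution to $\Lambda$, and*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \mathbf P(\lambda_n+K<C_n<\infty)=0 .$$
*Moreover, with probability tending to one, the problem is feasible if and only if $g$ is supported.*

**Proof.** The first claim follows from Lemma 3.1(b) and the continuity of $\Phi$.

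Fix $\varepsilon>0$. By Lemma 3.2, $S+\Lambda$ is positive at both ends of $[0,1]$. Hence there are constants $K_0$ and $\delta_0\in(0,1/2)$ such that, for large $n$ and with probability at least $1-\varepsilon$,
$$\lambda_n\le K_0\sqrt n,\qquad X+\lambda_n\ge\delta_0\sqrt n\ \text{ on }[0,\delta_0T]\cup[T-\delta_0T,T). \tag{6}$$
Put $K_1=2(K_0+1)\mathbf El/\gamma$ and $K=6(K_0+1)K_1/(\delta_0\mathbf El)$. Suppose that (6) holds and that $g$ is supported with slope $k$. We apply Proposition 2.3 with
$$C=\lambda_n+K,\qquad r=K_1\sqrt n,\qquad\delta=\delta_0T .$$
Since $X(0)=-m+O(1)$ and $X(T-)=m$, (6) gives $\lambda_n\ge|m|+\delta_0\sqrt n-O(1)$. Thus $C\ge|k|$ for large $n$, by (4). Condition 2 also follows from (6).

Outside an event of vanishing probability, Lemma 3.1(a) gives $A(r),B(T-r)\ge(K_0+1)\sqrt n\ge C$, and we also have $T\ge n\mathbf El/3$. Then $r\le\delta$ for large $n$, and conditions 1 and 3 hold.

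So, outside an event of probability $\varepsilon+o(1)$, a supported $g$ implies $C_n\le\lambda_n+K$. Together with Proposition 2.2, this proves the remaining claims. ■

**Corollary 3.4** *Suppose also that $\underline w<w<\overline w$ almost surely. On feasible instances, every optimal staircase changes $2\lambda_n/\gamma+o_P(\sqrt n)$ weights.*

**Proof.** Let the staircase reach to $t_j=r_1$ and to $t_j=T-r_2$. Its cost is $O_P(\sqrt n)$, so Lemma 3.1(a) gives $r_1+r_2=O_P(\sqrt n)$. By the same lemma, it costs $\gamma(r_1+r_2)/\mathbf El+o_P(\sqrt n)$ and changes $2(r_1+r_2)/\mathbf El+o_P(\sqrt n)$ weights. Its cost is also $\lambda_n+O_P(1)$. ■

## 4 The Probability of Feasibility

The bounds permit modifications of total size of order $n$, and only order $\sqrt n$ is needed. Nevertheless the problem can be infeasible with a probability that does not vanish. The obstruction lies near $v_0$ and its opposite point.

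Place a two-sided i.i.d. sequence of vertices and edges on the real line, with one vertex at the origin. We call these the *near* vertices. Independently, place a stationary copy of the sequence, the *far* vertices. Thus the far edge covering the origin is chosen with bias proportional to its length, and the origin is uniform on that edge.

Let $g_\infty$ be continuous and piecewise linear with $g_\infty(0)=0$. Its slope jumps by $+2\overline w$ at each near vertex and by $-2\underline w$ at each far vertex. This determines $g_\infty$ up to a linear function, so we may define
$$p:=\mathbf P\big(\text{there is a }k\text{ with }g_\infty(s)\ge ks\text{ for all }s\in\mathbb R\big).$$

**Lemma 4.1** *We have $p>0$. If $\underline w=0$ almost surely, then $p=1$. If $\underline w$ exceeds an independent copy of $\overline w$ with positive probability, then $p<1$.*

**Proof.** Since $\gamma>0$, the slope of $g_\infty$ tends to $\pm\infty$ as $s\to\pm\infty$. So $g_\infty$ has a leftmost minimizer. The slope increases there, so this point is a near vertex with a supporting line. Moving the origin to the $j$-th near vertex preserves the law of the configuration. Hence every near vertex has a supporting line with probability $p$, which excludes $p=0$.

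If $\underline w=0$, then $g_\infty$ is convex.

For the last claim, suppose that the only kinks in $[-a,a]$ are the origin and a far vertex at $x\in(0,a)$ with lower bound $\underline w$. Then $g_\infty(a)+g_\infty(-a)=2\overline w_0a-2\underline w(a-x)$. This is negative if $\underline w>\overline w_0$ and $x$ is small enough, and then there is no supporting line. For small $a$, this event has positive probability. ■

We return to the cycle. Define $J$ by $x_J\le T<x_J+l_J$ and put $u=T-x_J$. Let $n_1=\lfloor n^{1/5}\rfloor$ and $n_2=\lfloor n^{2/3}\rfloor$. The *block at $j$* consists of the data with indices $j-n_1,\dots,j+n_1$. Let $I$ be the set of indices within $n_2$ of $j_0=\lfloor n/2\rfloor$.

**Lemma 4.2** *Suppose that $l$ has a bounded density. Given the data outside $I$, consider the conditional law of $u$ and the block at $J$. Its total variation distance from the corresponding law in the stationary sequence tends to zero in probability.*

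**Proof.** For $|j-j_0|\le n_2/2$ write
$$2(T-x_j)=\sum_{i\ge j}l_i-\sum_{i<j}l_i=\Delta+e+D_j .$$
Here $\Delta$ collects the terms outside $I$, $e$ those in the block at $j$, and $D_j$ the others. The term $\Delta$ does not depend on $j$ and is $O_P(\sqrt n)$, so we may assume $|\Delta|\le n^{3/5}$. The term $e$ is a fixed function of the block and is $O(n_1)=o(\sqrt{n_2})$.

The variable $D_j$ is independent of the block and of the data outside $I$. It has mean $2(j_0-j)\mathbf El$ and variance $2(n_2-n_1)\operatorname{Var}l$. Apply the local limit theorem for bounded densities [12, Chapter VII] to its positive terms and to its negative terms, and convolve. This shows that its density $\psi_j$ differs from the corresponding normal density by $o(n_2^{-1/2})$, uniformly in $j$ and in the argument.

Let $Q$ be the law of a block at a fixed index. On the event $|J-j_0|\le n_2/2$, the pair consisting of the block at $J$ and $u$ has conditional density
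$$2\sum_{|j-j_0|\le n_2/2}\psi_j(2u-e-\Delta)$$
with respect to $Q\otimes du$. Here $u$ ranges from $0$ to the length of the central edge.

Keep only the terms with $|2(j_0-j)\mathbf El+\Delta|\le K\sqrt{n_2}$. Up to an error $o(1)$, they are values of one normal density on a grid of spacing $2\mathbf El$. Letting $n\to\infty$ and then $K\to\infty$, we see that the displayed density is at least $(1-o(1))/\mathbf El$, uniformly. The stationary law is the probability measure with constant density $1/\mathbf El$, and the claim follows. ■

**Theorem 4.3** *Let the data be bounded and i.i.d. and satisfy (1). Suppose that $l$ has a bounded density or that $\underline w=0$ almost surely. Then $\mathbf P(C_n<\infty)\to p$, and for every $a\ge0$,*
$$\mathbf P(C_n\le2\sigma a\sqrt n)\to p\,\mathbf P(\Lambda\le a).$$

**Proof.** If $\underline w=0$, the zero weights are feasible, and the claim follows from Theorem 3.3, Lemma 3.2 and (3). So let $l$ have a bounded density, and put $r=n^{1/10}$.

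By Lemma 3.1(a), with probability tending to one, the slope of $g$ exceeds $-m+\gamma r/\mathbf El$ to the right of $r$ and is below $-m-\gamma r/\mathbf El$ to the left of $-r$. A line which supports $g$ on $[-r,r]$ satisfies (4), so for large $n$ it then supports $g$ everywhere. By the strong law of large numbers, the same localization holds for $g_\infty$.

With probability tending to one, the kinks of $g$ in $[-r,r]$ are determined by the block at $0$, the block at $J$ and $u$. The same holds for $g_\infty$ and the corresponding near and far blocks. Lemma 4.2 therefore shows that $g$ is supported with probability $p+o(1)$.

Now delete from the sums $R_i$ in (5) all terms whose indices lie in $I$ or in the block at $0$. By Kolmogorov's inequality, this changes the sums uniformly by $o_P(\sqrt n)$. Hence $\lambda_n$ is within $o_P(\sqrt n)$ of a function of the remaining data. These data are independent of the block at $0$. By Lemma 4.2, the two together are asymptotically independent of $u$ and the block at $J$. Thus $\lambda_n/\sqrt n$ is asymptotically independent of the event that $g$ is supported. Theorem 3.3, Lemma 3.2 and (3) complete the proof. ■

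## 5 The Quadratic Law

We determine the lower tail of $\Lambda$ in two steps. Known results on integrated Brownian motion give its form up to one constant. The rotational symmetry of the cycle then determines this constant.

For $z=(x,y)\in[0,\infty)\times\mathbb R$, let $\mathbf P_z$ be the law of $Z=(U,V)$, where $V$ is a Brownian motion started at $y$ and $U_t=x+\int_0^tV$. Let $\tau=\inf\{t:U_t<0\}$. For $x>0$, the shift argument shows that $\tau$ is almost surely the first zero of $U$. Write $\varepsilon\cdot z=(\varepsilon^3x,\varepsilon y)$. Under $\mathbf P_z$, the process $\varepsilon\cdot Z_{t/\varepsilon^2}$ has law $\mathbf P_{\varepsilon\cdot z}$. We use two published facts.

**(F1)** ([7]; see also [6, (4) and (5)] and [2, Section 1.2].) There is a smooth positive function $h$ on $(0,\infty)\times\mathbb R$ with
$$yh_x+\tfrac12h_{yy}=0,\qquad h(\varepsilon\cdot z)=\varepsilon^{1/2}h(z).$$
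For every $z$ in this domain, $h(Z_t)\mathbf 1_{\{\tau>t\}}$ is a martingale and $\mathbf P_z(\tau>t)\sim\kappa h(z)t^{-1/4}$ as $t\to\infty$, where $\kappa>0$ is a constant. The explicit formula for $h$ shows that $H(y):=h(1,y)$ satisfies $H(y)\sim\sqrt y$ as $y\to\infty$ and $H(y)\to0$ as $y\to-\infty$.

**(F2)** ([2, Proposition 1 and Section 2.1].) For $z\in(0,\infty)^2$, the law of $Z$ on $[0,1]$ under $\mathbf P_{\varepsilon\cdot z}(\,\cdot\mid\tau>1)$ converges weakly as $\varepsilon\to0$. The limit does not depend on $z$, and under it $Z_1$ has a density.

By (F1) and a comparison of paths, $h$ is nondecreasing in both variables. We extend it continuously by $h(0,y)=\sqrt{y^+}$. We first need (F2) for all starting points.

**Lemma 5.1** *For each $t>0$ there is a finite measure $\mathcal M$ on paths over $[0,t]$, with $U_t>0$ almost everywhere, such that for every $z\in[0,\infty)\times\mathbb R$,*
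$$\varepsilon^{-1/2}\,\mathbf P_{\varepsilon\cdot z}(Z\in\cdot\,,\ \tau>t)\to h(z)\,\mathcal M\quad\text{weakly as }\varepsilon\to0 .$$

**Proof.** For $z\in(0,\infty)^2$ this follows from (F1), (F2) and scaling. Scaling also allows time horizons $t_\varepsilon\to t$. For $x=0$ and $y\le0$, both sides vanish.

In the other cases fix $a>0$ and let $\zeta$ be the first time at which $V=y^++a$. On $\{\zeta<\tau\}$ we have $Z_\zeta\in(0,\infty)^2$. After rescaling, the duration and the size of the path before $\zeta$ tend to zero. For bounded continuous $F\ge0$, the strong Markov property and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\varepsilon^{-1/2}\,\mathbf E_{\varepsilon\cdot z}[F(Z);\tau>t]\ \ge\ \mathbf E_z[h(Z_\zeta);\zeta<\tau]\int F\,d\mathcal M .$$
If $x>0$, the first factor on the right equals $h(z)$ by optional stopping. Indeed, on $\{s<\zeta\wedge\tau\}$ we have $h(Z_s)=O(s^{1/6})$, and this event has probability $O(s^{-1/2})$. If $x=0<y$, the factor is at least $\sqrt y\,\mathbf P_z(\zeta<\tau)$, which tends to $h(z)$ as $a\to0$.

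Finally, (F1) and monotonicity in $x$ show that the upper limit of the total masses is at most the mass of $h(z)\mathcal M$. Together with the lower bounds, this proves weak convergence. ■

For $z=(x,y)$ and $z'=(x',y')$ with $x,x'\ge0$, let $V$ be a Brownian bridge from $y$ to $y'$ on $[0,1]$ and put
$$q(z,z'):=\varphi(y'-y)\;\mathbf P\Big(x+\int_0^sV\ge0\ \text{ and }\ x'+\int_{1-s}^1V\ge0\ \text{ for all }s\in[0,1]\Big).$$

**Lemma 5.2** *There is a constant $c_0\ge0$ such that, for all $z$ and $z'$,*
$$\lim_{\varepsilon\to0}\varepsilon^{-1}q(\varepsilon\cdot z,\varepsilon\cdot z')=c_0\,h(z)h(z').$$
*For $\varepsilon\le1/3$, the quotient on the left is uniformly bounded on bounded sets of $z,z'$. For $z=(1,v)$ and $z'=(1,-v)$ it is at most $c_1e^{-c_2v^2}$, with constants $c_1,c_2>0$.*

**Proof.** The bridge measure, multiplied by $\varphi(y'-y)$, can be constructed as follows. Run a Brownian motion forwards from $y$ on the first third of $[0,1]$, and an independent one backwards from $y'$ on the last third. Join them by a bridge, and weight the result by the transition density for the middle third. Therefore
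$$q(z,z')=(\mathbf E_z\otimes\mathbf E_{z'})\big[\Psi(Z,Z');\ \tau>\tfrac13,\ \tau'>\tfrac13\big].$$
Here $\Psi\le1$ is that transition density times the conditional probability that the two inequalities hold for $s\in[1/3,1]$.

Suppose that $U_{1/3}>0$ and $U'_{1/3}>0$. Shifting the middle bridge upwards strictly increases both integrals for every $s>1/3$. By the shift argument, the minima over $[1/3,1]$ of the two left-hand sides are almost surely nonzero. Hence $\Psi$ is continuous at such a pair of paths. Lemma 5.1 now gives the limit, with $c_0=\iint\Psi\,d\mathcal M\,d\mathcal M$.

For the bounds we use $q(z,z')\le\mathbf P_z(\tau>1/3)\,\mathbf P_{z'}(\tau>1/3)$. Put $\rho(z)=\max(x^{1/3},|y|)$. Comparison with the starting point $\rho(z)\cdot(1,1)$, together with (F1), yields
$$\mathbf P_z(\tau>t)\le\mathrm{const}\cdot\rho(z)^{1/2}t^{-1/4}.$$
This proves boundedness on bounded sets. Applying the same estimate after time $\varepsilon^2$, we get
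$$\mathbf P_{\varepsilon\cdot(1,-|v|)}(\tau>\tfrac13)\le\mathrm{const}\cdot\varepsilon^{1/2}\,\mathbf E_{(1,-|v|)}\big[\rho(Z_1)^{1/2};\,U_1\ge0\big].$$
Here $U_1$ is normal with mean $1-|v|$ and variance $1/3$. The Cauchy–Schwarz inequality gives the last claim. ■

**Lemma 5.3** *For every $x>0$,*
$$\int_{\mathbb R}v\,h(x,v)\,h_x(x,-v)\,dv=\frac{\pi}{12}.$$
*The integral of the absolute value is finite and independent of $x$.*

**Proof.** By homogeneity we may take $x=1$. Then $h_x(1,y)=H/6-yH'/3$, and the equation in (F1) becomes
$$H''=\tfrac23y^2H'-\tfrac13yH. \tag{7}$$
For $y\ne0$, solve (7) for $H$, differentiate, and substitute $H'=e^{y^3/9}F$. This gives $F''-F'/y-y^4F/9=0$. On each half-line, $F$ is therefore a combination of the Airy functions $\operatorname{Ai}(cy^2)$ and $\operatorname{Bi}(cy^2)$, where $c=6^{-2/3}$.

The function $e^{y^3/9}\operatorname{Bi}(cy^2)$ grows faster than any power as $y\to\infty$ and has order $|y|^{-1/2}$ as $y\to-\infty$. The behaviour of $H$ stated in (F1) excludes it on both half-lines. By continuity of $H'$, the two coefficients of $\operatorname{Ai}$ agree. From $H(y)\sim\sqrt y$ and $\operatorname{Ai}(t)\sim e^{-2t^{3/2}/3}/(2\sqrt\pi\,t^{1/4})$ we obtain
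$$H'(y)=\sqrt\pi\,c^{1/4}e^{y^3/9}\operatorname{Ai}(cy^2).$$
By this formula and (7), $H$, $H'$ and $H''$ grow at most polynomially at $+\infty$ and decay faster than any power at $-\infty$.

The equation in (F1) gives $v\,h_x(1,-v)=\frac12H''(-v)$. Thus the integral converges absolutely, and integration by parts turns it into
$$\frac12\int_{\mathbb R}H'(v)H'(-v)\,dv=\frac\pi2\int_0^\infty t^{-1/2}\operatorname{Ai}(t)^2\,dt .$$
By [10, Section 9.11], for $a>0$,
$$\int_0^\infty t^{a-1}\operatorname{Ai}(t)^2\,dt=\frac{2\,\Gamma(a)}{\sqrt\pi\;12^{(2a+5)/6}\,\Gamma(a/3+5/6)} .$$
For $a=1/2$ this equals $1/6$. ■

**Proposition 5.4** *As $\varepsilon\to0$, we have $\mathbf P(\Lambda\le\varepsilon)\sim3\varepsilon^2$.*

**Proof.** The event $\Lambda\le\varepsilon$ says that $S+\varepsilon$ has nonnegative integrals over all initial and terminal intervals. It forces $|S(0)|\le\varepsilon$. Conditioning on $S(0)=\varepsilon v$ and using Lemma 5.2, we get
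$$\frac{\mathbf P(\Lambda\le\varepsilon)}{\varepsilon^2}=\frac2\varepsilon\int_{-1}^1q\big(\varepsilon\cdot(0,1+v),\,\varepsilon\cdot(0,1-v)\big)\,dv\ \to\ 2c_0\int_{-1}^1\sqrt{1-v^2}\,dv=\pi c_0. \tag{8}$$

To find $c_0$, extend $S$ by $S(t+1)=-S(t)$. This is a continuous centered Gaussian process on the circle $\mathbb R/2\mathbb Z$. Its covariance is $\frac14-\frac12d(s,t)$, so it is stationary. The function $G(t)=\int_0^tS$ is well defined on this circle, and $G(t)+G(t+1)$ is constant.

An increment of $G$ over an arc of length $a\in(0,1]$ has variance $a^2/4-a^3/6>0$. A continuous Gaussian process on a compact metric space whose increments have positive variance has an almost surely unique minimizer [9, Lemma 2.6]. Call the minimizer $t^*$. The maximum is then attained at $t^*+1$. Put
$$D^+(t)=G(t)-\min_{[t,t+1]}G,\qquad D^-(t)=G(t)-\min_{[t-1,t]}G .$$
We have $D^+(t)<D^-(t)$ exactly on the arc $(t^*,t^*+1)$, and there $D^-(t)=G(t)-G(t^*)$. Consequently
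$$\int_0^2S(t)\,\mathbf 1_{\{D^+(t)<D^-(t)\le\varepsilon^3\}}\,dt=\int_{t^*}^{t^*+1}G'(t)\,\mathbf 1_{\{G(t)-G(t^*)\le\varepsilon^3\}}\,dt=\min(\varepsilon^3,\max G-\min G).$$
Taking expectations and using stationarity, we find
$$\varepsilon^{-3}\,\mathbf E\big[S(0);\ D^+(0)<D^-(0)\le\varepsilon^3\big]\to\tfrac12. \tag{9}$$

We compute this limit in a second way. Since $G(-s)=\int_{1-s}^1S$,
$$\mathbf P\big(D^+(0)\le\varepsilon^3x,\ D^-(0)\le\varepsilon^3x',\ S(0)/\varepsilon\in dv\big)=2\varepsilon\,q\big(\varepsilon\cdot(x,v),\varepsilon\cdot(x',-v)\big)\,dv .$$
Let $\mu_{\varepsilon,v}$ be the measure on $[0,1]^2$ with distribution function $\varepsilon^{-1}q(\varepsilon\cdot(x,v),\varepsilon\cdot(x',-v))$. The left side of (9) equals $2\int v\,\mu_{\varepsilon,v}\{x<x'\}\,dv$.

By Lemma 5.2, $\mu_{\varepsilon,v}$ converges weakly to $c_0$ times the product of the measures with distribution functions $h(\cdot,v)$ and $h(\cdot,-v)$. At least one factor has no atoms, so the diagonal is null. The Gaussian bound in Lemma 5.2 permits dominated convergence in $v$. By Lemma 5.3, the left side of (9) therefore tends to
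$$2c_0\int_{\mathbb R}\int_0^1v\,h(x,v)\,h_x(x,-v)\,dx\,dv=\frac{\pi c_0}{6}.$$
Hence $\pi c_0=3$, and (8) gives the claim. ■

Let $N_n(b)$ be the number of vertices each of which can be made a 1-median at cost at most $b$. The law of the data is invariant under cyclic shifts, so $\mathbf EN_n(b)=n\,\mathbf P(C_n\le b)$. Theorem 4.3 and Proposition 5.4 now give our main result.

**Theorem 5.5** *Let the data be bounded and i.i.d. and satisfy (1). Suppose that $l$ has a bounded density or that $\underline w=0$ almost surely. Then $\mathbf EN_n(\beta\sqrt n)/n\to p\,\mathbf P(\Lambda\le\beta/(2\sigma))$ for every $\beta>0$, and*
$$\lim_{\beta\to0}\ \lim_{n\to\infty}\ \frac{\mathbf EN_n(\beta\sqrt n)}{(\beta\sqrt n)^2}=\frac{3p}{4\sigma^2}.$$

## 6 An Example

Let the weights and lengths be independent and uniform on $(0,1)$, with weight bounds $0$ and $1$. Then $p=\gamma=1$ and $\sigma^2=1/6$. The optimal cost divided by $\sqrt{2n/3}$ converges in distribution to $\Lambda$, and an optimal staircase changes asymptotically $2C_n$ weights. In the limit of Theorem 5.5, a budget $b$ reaches $4.5\,b^2$ vertices on average. With unit edge lengths we have $\sigma^2=1/12$, and this number doubles to $9b^2$.

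A path with the same weights behaves differently. If the budget $b$ suffices for $v_j$, the weights on the two sides of $v_j$ differ by at most $b+w_j$. Their signed difference grows by $w_j+w_{j+1}$ from one vertex to the next. Hence, for $b=\beta\sqrt n$, only $O(b)$ vertices are within reach with probability tending to one.

Our results also bear on the iterative method of [5]. It starts at the staircase $(0,0)$ and moves each of the two ends by at most one vertex per step. Every feasible staircase has $\max(\xi,\eta)\ge\lambda_n/2$. Under the assumptions of Corollary 3.4, Lemma 3.1(a) shows that any such walk needs at least $\lambda_n/\gamma-o_P(\sqrt n)$ steps to reach a feasible point. On feasible instances, some walk of at most $2\lambda_n/\gamma+o_P(\sqrt n)$ steps reaches an optimal one.

Table 1 lists the average numbers of local linear programs reported for the first phase in [5, Table 1], using the first entry for each size. They include the runs which end by detecting infeasibility. Their growth is consistent with the order $\sqrt n$.

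| vertices $n$ | 10 | 20 | 50 | 100 | 200 | 500 |
|---|---|---|---|---|---|---|
| average in [5] | 4.7 | 8.2 | 14.5 | 21.8 | 26.6 | 51.2 |
| average$/\sqrt n$ | 1.5 | 1.8 | 2.1 | 2.2 | 1.9 | 2.3 |

Table 1: The experiments of [5] on the scale $\sqrt n$

## 7 Conclusions

Under the assumptions of Theorem 4.3, the inverse 1-median problem on a random cycle separates into two asymptotically independent parts. Feasibility is decided near the prespecified vertex and its opposite point. The cost is decided by fluctuations around the whole cycle, and its limit law depends on the distribution of the data only through $\sigma$.

Two questions remain open. We proved the quadratic law as an iterated limit, and we have not shown that it holds for every sequence of budgets with $b\to\infty$ and $b=o(\sqrt n)$. For the particular path taken by the iterative method of [5], we proved only a lower bound of order $\sqrt n$ on feasible instances. Table 1 suggests a matching upper bound.

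## References

[1] Abramson, J. and S.N. Evans, Lipschitz minorants of Brownian motion and Lévy processes. *Probability Theory and Related Fields* **158**, 2014, 809–857.

[2] Bär, M., J. Duraj and V. Wachtel, Invariance principles for integrated random walks conditioned to stay positive. *Annals of Applied Probability* **33**, 2023. Numbering as in arXiv:2007.13211.

[3] Burkard, R.E., M. Galavii and E. Gassner, The inverse Fermat–Weber problem. *European Journal of Operational Research* **206**, 2010, 11–17.

[4] Burkard, R.E., C. Pleschiutschnig and J. Zhang, Inverse median problems. *Discrete Optimization* **1**, 2004, 23–39.

[5] Burkard, R.E., C. Pleschiutschnig and J. Zhang, The inverse 1-median problem on a cycle. *Discrete Optimization* **5**, 2008, 242–253.

[6] Denisov, D. and V. Wachtel, Exit times for integrated random walks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **51**, 2015, 167–193. Numbering as in arXiv:1207.2270.

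[7] Groeneboom, P., G. Jongbloed and J.A. Wellner, Integrated Brownian motion, conditioned to be positive. *Annals of Probability* **27**, 1999, 1283–1303.

[8] Heuberger, C., Inverse combinatorial optimization: a survey on problems, methods, and results. *Journal of Combinatorial Optimization* **8**, 2004, 329–361.

[9] Kim, J. and D. Pollard, Cube root asymptotics. *Annals of Statistics* **18**, 1990, 191–219.

[10] Olver, F.W.J., D.W. Lozier, R.F. Boisvert and C.W. Clark (eds.), *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[11] Papadimitriou, C.H., Worst-case and probabilistic analysis of a geometric location problem. *SIAM Journal on Computing* **10**, 1981, 542–557.

[12] Petrov, V.V., *Sums of Independent Random Variables*. Springer, 1975.

[13] Sinai, Ya.G., Distribution of some functionals of the integral of a random walk. *Theoretical and Mathematical Physics* **90**, 1992, 219–241.
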